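# Oracle estimation in the high-dimensional generalized semiparametric mixed model with an unspecified random-effects distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle property in the generalized semiparametric mixed model has been established for random effects that follow a correctly specified parametric law and for $p=o(n^{1/3})$ covariates. This paper removes the parametric assumption and allows $p$ to be exponentially large. The score is projected away from the time trend and from all mixing distributions, and is then penalized. If $s$ covariates are active and $s\log(p\vee n)\le n^{1/2-\epsilon}$, the resulting equation has a unique sparse root. This root selects the true model and is asymptotically normal, also for covariates that are constant within subjects. Under a further design condition it is efficient for binomial responses and for common normal and Poisson models. Two lower bounds identify coefficients that cannot be estimated at the root-$n$ rate.

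## 1. Introduction

Repeated measurements on one subject are dependent, and mixed models describe the dependence through latent subject effects [18]. Adding a smooth function of time [30] and a non-Gaussian response gives the generalized semiparametric mixed model (GSMM). The latent effects are nearly always assumed normal. Under a nonlinear link, a wrong choice of their law can bias the fixed effects, notably those of subject-level covariates [14, 23].

Penalized selection goes back, in the form used here, to the SCAD method of [9]. Oracle properties for penalized estimating equations were obtained in [27] with a diverging dimension, in [26] for additive partially linear models, and in [13] for ultra-high-dimensional single-index models. These papers concern marginal means, whose coefficients differ from the subject-specific ones under a logit link. Linear mixed models were treated in [10], and generalized ones with growing clusters in [15]. The closest work is that of Taavoni and Arashi [24]. Their Theorem 3 states selection consistency and asymptotic normality in the GSMM when the random-effects law is parametric and $p^3/n\to0$.

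A separate literature leaves this law unspecified. Nonparametric maximum likelihood [1, 17] is consistent, and its efficiency was proved for particular mixtures of fixed dimension in [25]. Conditioning and functional differencing [2, 5, 6, 12] eliminate the random effects subject by subject, and so also eliminate subject-level covariates. Orthogonal moments under nonparametric heterogeneity are characterized in [3], with a high-dimensional application to linear panels. We know of no oracle theorem for subject-specific logistic coefficients, including subject-level ones, when the random-effects law is unknown.

In this paper we prove such a theorem for normal, binomial and Poisson responses. The random effects may be multivariate, skewed, multimodal or discrete. The restriction $p^3/n\to0$ is replaced by $s\log(p\vee n)\le n^{1/2-\epsilon}$, and the nonzero coefficients need only be of larger order than $\{\log(p\vee n)/n\}^{1/2}$. The difficulty is that the mixing law is recovered very slowly, if at all. We show that the time trend makes the marginal density *and its derivative* estimable faster than $n^{-1/4}$, and that nothing more is needed.

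Several ingredients are borrowed. Sample splitting and the use of linearity in the nuisance law are due to [4], projection on mixture kernels to [5], and the fixed grid to [11]. Time acts like the special regressor of [19]. We also adapt the outlier removal of [8], the small-ball method of [22], the bracketing argument of [29] and the uniqueness argument of [21].

Section 2 describes the model and the estimating function. Section 3 adds the penalty and states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Supplementary Materials.

## 2. Generalized Semiparametric Mixed Model

### 2.1. Model specification

We observe $n$ independent, identically distributed subjects, each at $m\ge2$ times $t_i\in[0,1]^m$. Subject $i$ has responses $y_i\in\mathbb R^m$, an $m\times p$ matrix $X_i$ and an $m\times q$ matrix $Z_i$, with rows $X_{ij}^\top$ and $Z_{ij}^\top$. The numbers $m$ and $q$ are fixed, and everything else may depend on $n$. Given a random effect $u_i\sim G_0$, which is independent of $(X_i,Z_i,t_i)$, the density of $y_i$ is
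$$
k(y\mid\eta_i^0+Z_iu_i),\qquad \eta_i^0=X_i\beta_0+f_0(t_i).
$$
Here $f_0$ acts coordinatewise. The kernel $k(y\mid x)$ is the product of $m$ exponential-family densities with natural parameters $x_j$ and cumulant function $b$. The family is normal with unit variance, binomial with a fixed number of trials, or Poisson. We write $\int dy$ for sums as well as integrals, and put
$$
\varphi_G(y\mid\eta,z)=\int k(y\mid\eta+zu)\,dG(u),\qquad \mu_G(x,z_1)=\int b'(x+z_1^\top u)\,dG(u).
$$

The first column of $Z_i$ is $\mathbf 1$, which is harmless because $G_0$ may be degenerate. The law $G_0$ is not centered, so it absorbs the intercept and the mean slopes of $Z_i$.

Fix $0<c_0<1<C_0$ and $1<r\le2$. The parameters lie in three known sets.

- $\mathcal G$ consists of all laws with $\int\exp(|u|^{1+c_0})\,dG\le C_0$.
- $\mathcal F$ consists of all $f$ with $\int_0^1f=0$, $|f'|\le C_0$ and $|f'(t)-f'(t')|\le C_0|t-t'|^{r-1}$.
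- $\mathcal B$ is a closed set on which $|\beta|\le C_0$ and $|x^\top\beta|\le C_0$ for all $x$ in the support of each $X_{ij}$. A suitable $\ell_1$ ball is an example.

### 2.2. Estimation procedure

Fix $0<\epsilon\le(r-1)/(2r+2)$, and set
$$
L_n=\lceil n^{1/2-\epsilon}\rceil,\quad \bar s=\Big\lfloor \frac{n^{1/2-\epsilon}}{\log(p\vee n)}\Big\rfloor,\quad \tau=\frac1{\log n},\quad \gamma(y)=(1+|y|)^{-m-3}.
$$
Let $\mathcal J_1,\dots,\mathcal J_{L_n}$ partition $[0,1]$ into equal intervals. Let $u^{(1)},\dots,u^{(K)}$ be the points of $n^{-1/(4q)}\mathbb Z^q$ in $[-U,U]^q$, where $U=\log n/\log\log n$. For a positive function $\omega$, write $\|w\|_\omega^2=\int w^2/\omega\,dy$. Reserve two subsamples of size $n_0=\lceil n/\log n\rceil$, leaving $n_1=n-2n_0$ subjects.

*Initial values.* On the first subsample, let $(\tilde\beta,\check f,\tilde G)$ maximize the marginal likelihood over $\mathcal B\times\mathcal F\times\mathcal G$, with at most $\bar s$ nonzero coefficients. On the second, let $\tilde f\in\mathcal F$ minimize $\max_l|\Psi_l(f)|$, where
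$$
\Psi_l(f)=\frac{L_n}{n_0}\sum_i1\{t_{i1}\in\mathcal J_l\}\big\{y_{i1}-\mu_{\tilde G}(X_{i1}^\top\tilde\beta+f(t_{i1}),Z_{i1})\big\}.
$$

*Linearization.* For each remaining subject put $\tilde\eta_i=X_i\tilde\beta+\tilde f(t_i)$ and $\tilde\varphi_i=\varphi_{\tilde G}(\cdot\mid\tilde\eta_i,Z_i)$. Let $\dot\varphi_i$ be the gradient of this density in $\eta$, and let $\omega_i=\tilde\varphi_i+\tau\gamma$. Let $B_i$ contain the linear B-splines of the partition, evaluated at $t_i$. For $\theta=(\alpha,\pi)$ define
$$
e_i(v,\theta)=\dot\varphi_i^\top(X_iv+B_i\alpha)+\sum_{l=1}^K\pi_l\,k(\cdot\mid\tilde\eta_i+Z_iu^{(l)}).
$$
The weights $\pi_l$ may be negative.

*Deletion of influential subjects.* Define the symmetric matrix $W_i$ by $\theta^\top W_i\theta=\|e_i(0,\theta)\|_{\omega_i}^2$. Start with the set $\mathcal R$ of all $n_1$ subjects, and put $W=n^{-2}I+n^{-1}\sum_{\mathcal R}W_i$. While some $i\in\mathcal R$ has $\operatorname{tr}(W^{-1}W_i)>\sqrt n$, delete one such $i$ and update $W$.

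*Projection.* Define the symmetric matrix $H_n$ by
$$
v^\top H_nv=\min_\theta\Big\{\frac1n\sum_{\mathcal R}\|e_i(v,\theta)\|_{\omega_i}^2+\frac{|\theta|^2}{n^2}\Big\}.\tag{1}
$$
The minimizer $\theta_v$ is linear in $v$, and so is $\psi_{vi}=e_i(v,\theta_v)/\omega_i$. The estimating function and its estimated covariance are given by
$$
v^\top S_n(\beta)=\frac1n\sum_{\mathcal R}\Big\{\psi_{vi}(y_i)-\int\psi_{vi}\tilde\varphi_i\,dy\Big\}-v^\top H_n(\beta-\tilde\beta),\qquad
v^\top M_nv=\frac1n\sum_{\mathcal R}\operatorname{var}_{\tilde\varphi_i}(\psi_{vi}).
$$

## 3. Regularization in the GSMM

### 3.1. Penalized estimating equation

Let $q_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ be the SCAD derivative [9], with any fixed $a>2$. Call $\beta$ a *root* if, for every $k$,
$$
S_{nk}(\beta)=q_\lambda(|\beta_k|)\operatorname{sign}(\beta_k)\ \text{ when }\beta_k\ne0,\qquad |S_{nk}(\beta)|\le\lambda\ \text{ when }\beta_k=0.
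$$
The estimator $\hat\beta$ is a root with at most $\bar s$ nonzero entries.

### 3.2. Asymptotic properties

Let $\mathcal S$ be the support of $\beta_0$, and let $s=|\mathcal S|\ge1$. A subscript $\mathcal S$ denotes the corresponding subvector or principal submatrix. We drop $i$ for a generic subject, so that $X_1,Z_1$ are its first rows.

**(A.1)** $(\beta_0,f_0,G_0)\in\mathcal B\times\mathcal F\times\mathcal G$.

**(A.2)** The entries of $X$ and $Z$ are bounded by $C_0$, and $E\exp\{(X_j^\top v)^2/C_0^2\}\le2$ for unit vectors $v$.

**(A.3)** Given $(X,Z)$, the density of $t$ on $[0,1]^m$ lies between $c_0$ and $C_0$. Also $d_0=\max f_0-\min f_0\ge2c_0$.

**(A.4)** Let $D=X_1-X_1'$, where $X_1'$ is a conditionally independent copy of $X_1$ given $Z_1$. Then $E\{\chi(D^\top v)^2\}\ge c_0|v|^2$ for all $v$. For normal and Poisson responses, $\chi=1$. For binomial responses, $\chi=1\{|D^\top\beta_0|\le d_0-c_0\}$, and also $P(Z_1=Z_2)\ge c_0$.

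**(A.5)** $s\le\bar s$, and $\{\log(p\vee n)/n\}^{1/2}\ll\lambda\ll\min_{k\in\mathcal S}|\beta_{0k}|$.

No condition requires $X$ to vary within a subject.

**Theorem 1 (Existence and consistency).** *Under (A.1)–(A.5), with probability tending to one there is exactly one root with at most $\bar s$ nonzero entries. It satisfies*
$$
|\hat\beta-\beta_0|=O_p(\sqrt{s/n}),\qquad \|\hat\beta-\beta_0\|_\infty=O_p(\sqrt{\log(p\vee n)/n}).
$$

**Theorem 2 (Oracle properties).** *Assume (A.1)–(A.5), and put $\Sigma_n=H_{n\mathcal S}^{-1}M_{n\mathcal S}H_{n\mathcal S}^{-1}$. Then:*

*(i) With probability tending to one, the support of $\hat\beta$ is $\mathcal S$, and the eigenvalues of $H_{n\mathcal S}$ and $M_{n\mathcal S}$ lie between two positive constants.*

*(ii) For every sequence of unit vectors $\xi_n\in\mathbb R^s$,*
$$
\sqrt n\,\xi_n^\top M_{n\mathcal S}^{-1/2}H_{n\mathcal S}(\hat\beta_{\mathcal S}-\beta_{0\mathcal S})\xrightarrow{\mathcal D}N(0,1),\qquad
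\frac{\sqrt n\,\xi_n^\top(\hat\beta_{\mathcal S}-\beta_{0\mathcal S})}{(\xi_n^\top\Sigma_n\xi_n)^{1/2}}\xrightarrow{\mathcal D}N(0,1).
$$

For the twice differentiable trends of [24] one may take $\epsilon=1/10$, and then (A.5) covers the whole range $p^3/n\to0$. If $\mathcal B$ is a fixed $\ell_1$ ball, the signal condition alone forces $s=o(\sqrt n)$. In that case the exponent $1/2$ cannot be raised.

Our efficiency result needs one more condition.

**(A.6)** For every $(\zeta,z)$ in the support of $(X\beta_0,Z)$ and every $x\in[n^{-c_0},1]$, we have $P(Z=z,\,|X\beta_0-\zeta|\le x)\ge c_0x^{C_0}$.

Thus $Z$ is discrete, and the density of $X\beta_0$ may vanish polynomially at the edge of its support.

Let $\varphi^0=\varphi_{G_0}(\cdot\mid\eta^0,Z)$, with gradient $\dot\varphi^0$ in $\eta$. When $\mathcal S$ is known but $f_0$ and $G_0$ are not, the efficient information $\mathbb I_n$ is defined by
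$$
v^\top\mathbb I_nv=\inf_{g,w}E\big\|\dot\varphi^{0\top}\{X_{\mathcal S}v+g(t)\}+w\big\|_{\varphi^0}^2.
$$
Here $g\in L^2[0,1]$, and $w$ ranges over the span of those $\varphi_G(\cdot\mid\eta^0,Z)$ that have finite norm and compactly supported $G$. Call $\psi(y,X,Z,t)$ an *influence function for* $\xi$ if, for all $v$, $g$ and $u$,
$$
E\!\int\psi\,\dot\varphi^{0\top}\{X_{\mathcal S}v+g(t)\}\,dy=\xi^\top v,\qquad E\!\int\psi\,k(y\mid\eta^0+Zu)\,dy=0.
$$

**Theorem 3 (Efficiency).** *Assume (A.1)–(A.6), and let $\xi_n$ be unit vectors.*

*(i) If $\psi_n$ is an influence function for $\xi_n$ and $E\int\psi_n^2\gamma\,dy=O(1)$, then $\xi_n^\top\Sigma_n\xi_n\le E\psi_n^2+o_p(1)$.*

*(ii) For binomial responses, $\xi_n^\top\Sigma_n\xi_n\le\xi_n^\top\mathbb I_n^{-1}\xi_n+o_p(1)$.*

*(iii) The bound in (ii) also holds for normal and Poisson responses if $q=1$, $G_0$ has a log-concave density, and $G_0$, $f_0$, $\beta_{0\mathcal S}$ and the law of $(X_{\mathcal S},t)$ do not depend on $n$.*

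The last theorem explains why the mean of $G_0$ is not among our targets, and why (A.4) contains $\chi$.

**Theorem 4 (Limits of the oracle property).** *Let $G_0$ be fixed and satisfy the inequality defining $\mathcal G$ strictly.*

*(i) For binomial or Poisson responses, no estimator of the mean random intercept is root-$n$ consistent uniformly over $\mathcal G$, even if $\beta_0$ and $f_0$ are known. For binomial responses the same holds for each mean random slope.*

*(ii) Take Bernoulli responses, $m=2$, $p=q=1$ and $X_1=X_2\in\{0,1\}$. If $|\beta_0|>d_0$, no estimator of $\beta$ is root-$n$ consistent uniformly over $\mathcal G$ and a neighborhood of $\beta_0$, even if $f_0$ is known.*

## 4. Illustrations

### 4.1. Count responses

The simulation model of [24] has Poisson responses, independent uniform covariates and times, three active coefficients, a sinusoidal trend and a normal random intercept. It satisfies (A.1)–(A.4) and (A.6). Our estimator therefore has the oracle property for $\log p\le n^{1/2-\epsilon}/3$ without using normality. By Theorem 3(iii), it attains the bound of the model in which $G_0$ is unknown.

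### 4.2. Binary responses

Take a random intercept, and suppose that $D^\top v$ has a density bounded uniformly over unit $v$. This holds for independent uniform covariates, even if all of them are constant within subjects. Since $X_1^\top\beta_0$ is bounded, $P(\chi=1)$ is bounded below. Hence (A.4) holds after adjusting the constants.

For the two-arm trial of Theorem 4(ii), with both arms of positive probability, (A.4) holds for suitable constants when $|\beta_0|<d_0$. Root-$n$ inference is thus possible when the treatment effect is smaller than the range of the time trend, and impossible when it is larger.

## 5. Conclusions

The oracle property in the GSMM does not require a model for the random-effects distribution, and it persists for exponentially many covariates. Our estimator differs from that of [24], and we require random visit times and a nonconstant trend. The initial estimator solves a nonconvex problem, for which we claim no fast algorithm. We have not studied finite-sample behavior or the optimal rate for $f_0$. In parametric problems, bias correction permits dimensions beyond $\sqrt n$ [7, 20], and we leave open whether it does so here.

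## Supplementary Materials

The letters $c,C$ denote positive constants. We write $A_n\prec B_n$ if $P(A_n\le n^\kappa B_n)\to1$ for every $\kappa>0$. Bounds on random quantities are understood to hold with probability tending to one. For a generic subject, $E$ and $P$ hold the initial estimators fixed. Coordinate vectors are denoted by $\iota_j$.

Put $\rho=n^{-1/4-\epsilon/2}$ and $\Lambda=n^{\epsilon/2}$. The bound on $\epsilon$ gives $\epsilon\le1/6$, $L_n^{-r}\le\rho^2$, $L_n^{-1}\le\rho$ and, for large $n$, $K\le L_n$.

All linear predictors $\eta$ below lie in a fixed bounded set. Every $G\in\mathcal G$ gives mass at least $1/2$ to a fixed ball. Hence $\partial_x\mu_G\ge c$, and Poisson means and binomial cell probabilities are bounded below. By Cauchy–Schwarz,
$$
\int|\nabla_\eta\varphi_G|^2/\varphi_G\,dy\le\sum_j\int b''(\eta_j+z_j^\top u)\,dG\le C.\tag{2}
$$

### S.1. Instrumental lemmas

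**Lemma 1.** *(a) For every $N$, the derivatives of $k(y\mid x)$ of order at most $N$ in $x$, and also in $y$ in the normal case, are bounded by $C_Ne^{C_N|x|}(1+|y|)^{-N}$. The corresponding bound is $C_N(1+|y|)^{-N}$ for $\varphi_G$ with $G\in\mathcal G$, and $n^{o(1)}(1+|y|)^{-N}$ for the grid kernels.*

*(b) For large $n$ and each $G\in\mathcal G$, there is $\pi(G)$ with $\|\pi(G)\|_1\le C$ and*
$$
\Big|\varphi_G(y\mid\eta,z)-\sum_l\pi_l(G)k(y\mid\eta+zu^{(l)})\Big|\le\gamma(y)/n.
$$

*Proof.* Each derivative is $k$ times a polynomial in $y$ and in the derivatives of $b$. In the discrete cases, $(1+|y|)^Nk(y\mid x)$ is at most its sum over $y$, which is at most $C_Ne^{C_N|x|}$. In the normal case, use $1+|y|\le(1+|x|)(1+|y-x|)$. The definition of $\mathcal G$ and $U=o(\log n)$ complete (a).

For $\|u\|_\infty\le U-1$, interpolate $u\mapsto k(y\mid\eta+zu)$ by tensor Lagrange polynomials on $(8q)^q$ adjacent grid points. The weights are bounded, and the error is at most $Cn^{-2}e^{C|u|}\gamma$. Integrate against $G$. The remaining values of $u$ contribute at most $C\gamma\exp\{-(U-1)^{1+c_0}/2\}=o(\gamma/n)$. ∎

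**Lemma 2.** *Let $Q$ be a cube of side $\ell$, and let $3Q$ be its concentric triple. Suppose the derivatives of $F$ of order $N\ge2$ are bounded by $B$ on $3Q$, and $|F|\le A$ on at least half of $Q$. Then $|F|+\ell|\nabla F|\le C_N(A+B\ell^N)$ on $3Q$. One may always take $A^2=2|Q|^{-1}\int_QF^2$.*

*Proof.* Rescaling and Taylor's theorem reduce the claim to $\ell=1$ and polynomials of degree less than $N$. If it failed for these, compactness would give a nonzero polynomial vanishing on half of $Q$. The last assertion is Chebyshev's inequality. ∎

We shall often use the following fact. If $f\in\mathcal F$ and $E'\subset f([0,1])$, then $|E'|\le C_0|f^{-1}(E')|$. Hence, by (A.3),
$$
\text{given }(X,Z),\text{ the law of }X\beta+f(t)\text{ dominates }c\cdot\text{Lebesgue measure on }X\beta+f([0,1])^m.\tag{3}
$$

**Lemma 3.** *There is $c_1>0$ with the following property. Let $\eta=X\beta+f(t)$, where $(\beta,f)\in\mathcal B\times\mathcal F$ and $|\beta-\beta_0|+\|f-f_0\|_\infty\le c_1$. Let $\delta=Xv+g(t)$ and $G,G'\in\mathcal G$, and let $\Pi$ be a compactly supported signed measure. Let $e$ be either*
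$$
\text{(i) }\ \varphi_{G'}(\cdot\mid\eta+\delta,Z)-\varphi_G(\cdot\mid\eta,Z)\ \text{ with }|\delta|\le C,\qquad\text{or}\qquad
\text{(ii) }\ \delta^\top\nabla\varphi_G(\cdot\mid\eta,Z)+\varphi_\Pi(\cdot\mid\eta,Z).
$$
*Then:*

*(a) $P(\|e\|_\gamma>c|v|)\ge c$ if $v\ne0$.*

*(b) For each $A\in(0,\infty]$ there is a constant $g_*$ with $\int\{(g-g_*)^2\wedge A\}\,dt\le CE(\|e\|_\gamma^2\wedge A)$.*

*Proof.* We first find a function $h$ for which $T\le C\|e\|_\gamma$, where
$$
T=\begin{cases}|\delta_1-h(Z_1)|&\text{(normal, Poisson)},\\ |\delta_1-h(\eta_1,Z_1)|+|\delta_1-\delta_2|\,1\{Z_1=Z_2\}&\text{(binomial)}.\end{cases}
$$
Note that $\int(1+|y|)|e|\,dy\le C\|e\|_\gamma$.

In case (i), $\int y_1e\,dy=\mu_{G'}(\eta_1+\delta_1,Z_1)-\mu_G(\eta_1,Z_1)$. For normal responses this difference is $\delta_1$ plus a function of $Z_1$. For Poisson responses the same is true of the difference of the logarithms. For binomial responses, let $\eta_1+h$ minimize $|\mu_{G'}(x,Z_1)-\mu_G(\eta_1,Z_1)|$ over a fixed compact interval containing all values of $\eta_1+\delta_1$, and use $\partial_x\mu_{G'}\ge c$.

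In case (ii), $\int y_1e\,dy=\delta_1\partial_x\mu_G+\mu_\Pi$. Take $h=-\mu_\Pi/\partial_x\mu_G$, which depends only on $Z_1$ for Poisson responses. For normal responses use instead $\int(y_1-\eta_1)e\,dy=\delta_1+Z_1^\top\int u\,d\Pi$.

It remains to treat the second binomial term. When $Z_1=Z_2$, every mixture satisfies $\varphi(\iota_1)=\exp(\eta_1-\eta_2)\varphi(\iota_2)$. In case (i) we take logarithms. In case (ii) we differentiate, which gives
$$
e(\iota_1)-\exp(\eta_1-\eta_2)e(\iota_2)=(\delta_1-\delta_2)\varphi_G(\iota_1).
$$
This proves $T\le C\|e\|_\gamma$.

Next let $F\ge0$ be nondecreasing. Condition on $(X,Z)$. In the binomial case, condition also on $t_2$ and restrict to $Z_1=Z_2$. Then $T\ge|g(t_1)-\text{constant}|$. By (A.3) and (A.4), some value $g_*$ of this constant satisfies
$$
\int F(|g-g_*|)\,dt\le CE\,F(T).\tag{4}
$$
This gives (b).

For (a), rescale $v$, $g$ and $h$ so that $|v|=1$, and suppose that $P(T>\nu)\le\nu$. By (4), the set $\{|g-g_*|>\nu\}$ has measure at most $C\nu$. Hence
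$$
P(|X_1^\top v+g_*-h|>2\nu)\le C\nu.
$$
In the normal and Poisson cases it follows that $P(|D^\top v|>4\nu)\le C\nu$.

In the binomial case, call a point $x$ of the interval $X_1^\top\beta+f([0,1])$ *bad* if $|X_1^\top v+g_*-h(x,Z_1)|>2\nu$. By (3), the bad points have expected measure at most $C\nu$. Suppose that $\chi=1$ and $|D^\top(\beta-\beta_0)|\le c_0/4$, and take $c_1\le c_0/8$. The intervals for $X_1$ and $X_1'$ then overlap in length at least $c_0/2$. If the overlap contains a point that is bad for neither, then $|D^\top v|\le4\nu$.

In all cases, therefore, Markov's inequality gives $P(\chi=1,|D^\top v|>4\nu)\le C(\nu+c_1^2)$. By (A.2), (A.4) and Cauchy–Schwarz,
$$
c_0\le16\nu^2+C(\nu+c_1^2)^{1/2}.
$$
This is false when $\nu$ and $c_1$ are small constants, and (a) follows. ∎

**Lemma 4.** *Let $w=\varphi_{\tilde G}-\varphi_{G_0}$ and $\mathcal Q=X\beta_0+f_0([0,1])^m$. Define*
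$$
\Delta(X,Z)=\sup_{\eta\in\mathcal Q}\sup_y\frac{|w(y\mid\eta,Z)|+|\nabla_\eta w(y\mid\eta,Z)|}{\gamma(y)}.
$$
*Then $|\tilde\beta-\beta_0|+\|\tilde f-f_0\|_\infty+(E\Delta^2)^{1/2}\prec\rho$.*

*Proof. Step 1: the likelihood.* Round the nonzero entries of $\beta$ to precision $n^{-2}$, and $\pi(G)$ to precision $n^{-3}$. Cover $\mathcal F$ by sup-norm balls of radius $\rho^2$. The logarithm of the covering number is at most $C\rho^{-2/r}\le CL_n$ [28, Theorem 2.7.1].

By Lemma 1, the candidate densities thus fall into $\exp(CL_n\log n)$ classes. Each class has an envelope $\bar\varphi$ with $\varphi\le\bar\varphi\le\varphi+C\rho^2\gamma$ for all its members. Put $\mathfrak h^2(\varphi)=E\int(\sqrt\varphi-\sqrt{\varphi^0})^2dy$. Then
$$
E(\bar\varphi/\varphi^0)^{1/2}\le1-\mathfrak h^2(\bar\varphi)/2+C\rho^2.
$$
If a member has $\mathfrak h^2>\rho^2\log^3n$, then $\mathfrak h^2(\bar\varphi)\ge\rho^2\log^3n/3$. By Markov's inequality, the likelihood of this envelope reaches that of the truth with probability at most $\exp(-cL_n\log^2n)$. A union bound shows that the maximizer has $\mathfrak h^2\prec\rho^2$.

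Since $\varphi+\varphi^0\le C\gamma$, we have $E\|\varphi-\varphi^0\|_\gamma^2\le C\mathfrak h^2(\varphi)$. Apply Lemma 3(i) at the true parameter. As $\check f-f_0$ has integral zero, this gives $|\tilde\beta-\beta_0|+\|\check f-f_0\|_2\prec\rho$.

*Step 2: the derivative.* By Step 1 and Lemma 1, $E\|w(\cdot\mid\eta^0,Z)\|_\gamma^2\prec\rho^2$. Put $\Gamma^2=\int_{\mathcal Q}\int w^2\,dy\,d\eta$. Then (3) gives $E\Gamma^2\prec\rho^2$.

Apply Lemma 2 on cubes of side $\ell=n^{-\kappa}$ within $\mathcal Q$. In the normal case, use cubes in $(\eta,y)$. We obtain
$$
|w|+|\nabla_\eta w|\le C_N(\ell^{-m-1}\Gamma+\ell^{N-1}).
$$
Use this for $|y|\le n^\kappa$, and use Lemma 1 for larger $|y|$. With $N$ large, $\Delta\le Cn^{(2m+4)\kappa}\Gamma+n^{-1}$. Since $\kappa$ is arbitrary, $E\Delta^2\prec\rho^2$.

*Step 3: the trend.* By (A.3), $|E\Psi_l(f_0)|\le CE\{\Delta+|X_1^\top(\tilde\beta-\beta_0)|\}\prec\rho$. By Rosenthal's inequality, the centered moment of $\Psi_l(f_0)$ of any even order $N$ is at most $C_N(L_n/n_0)^{N/2}$. Hence $\max_l|\Psi_l(f_0)|\prec\rho$, and the same holds for the minimizer $\tilde f$.

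Each $\mathcal J_l$ contains at least $cn_0/L_n$ of the times $t_{i1}$, by Chernoff's bound. On $\mathcal J_l$, the function $\tilde f-f_0$ varies by at most $C/L_n$. Since $\partial_x\mu_{\tilde G}\ge c$,
$$
\|\tilde f-f_0\|_\infty\le C\max_l|\Psi_l(\tilde f)-\Psi_l(f_0)|+C/L_n\prec\rho.\qquad∎
$$

**Lemma 5.** *Uniformly over $\theta$ and over $v$ with at most $2\bar s$ nonzero entries,*
$$
\frac1n\sum_{\mathcal R}\|e_i(v,\theta)\|_{\omega_i}^2\ge\frac{n_1}{n}E\big(\|e(v,\theta)\|_\omega^2\wedge\Lambda\big)-o_p(1).
$$
*In particular, $v^\top H_nv\ge c|v|^2$ for all such $v$.*

*Proof.* By concavity, each deletion lowers $\log\det W$ by more than $n^{-1/2}$. The matrix $W$ has dimension at most $3L_n$, and its eigenvalues lie in $[n^{-2},n]$ by Lemma 1. So at most $Cn^{1-\epsilon}\log n$ subjects are deleted.

Consider the events $\{\|e(v,\theta)\|_\omega^2>x\}$. For a fixed subject and a fixed support of $v$, such an event is a quadratic inequality in at most $CL_n$ parameters. By Warren's theorem [31], $n$ quadratic polynomials in $d\le n$ variables have at most $(Cn)^d$ sign patterns. Including the choice of support, the growth function of these events is at most $\exp(CL_n\log n)$.

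By the Vapnik–Chervonenkis inequality, their frequencies among the $n_1$ subjects are uniformly within $O_p\{(L_n\log n/n)^{1/2}\}\prec n^{-\epsilon}$ of their probabilities. Subtract the deleted subjects and integrate over $0<x<\Lambda$. This proves the first claim. The second follows from Lemmas 3(a) and 4, because $\omega\le C\gamma$. ∎

### S.2. Proof of Theorems 1 and 2

Condition on the two reserved subsamples and on all covariates and times. Call a unit vector *admissible* if its support lies in $\mathcal S\cup\{k\}$ for some $k$. The bounds below are uniform over admissible $v$, so $v$ may depend on the conditioning variables. The normal equations of (1) are
$$
\frac1n\sum_{\mathcal R}\int\psi_{vi}\,e_i(v',\theta)\,dy+\frac{\theta_v^\top\theta}{n^2}=v^\top H_nv'\qquad\text{for all }v',\theta.\tag{5}
$$

*Step 1: size.* The sample Gram matrix on $\mathcal S$ is within Frobenius distance $O_p(s/\sqrt n)=o_p(1)$ of its mean. So $n^{-1}\sum|X_iv|^2\le C$. By (2) and Pythagoras' theorem,
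$$
v^\top H_nv+\theta_v^\top W\theta_v=\frac1n\sum_{\mathcal R}\|e_i(v,0)\|_{\omega_i}^2\le C.
$$
Thus $|\theta_v|\le Cn$. The deletion rule gives $\theta_v^\top W_i\theta_v\le C\sqrt n$, and also $|X_iv|^2\le Cs$. Hence
$$
\|e_i(v,\theta_v)\|_{\omega_i}\le Cn^{1/4},\qquad \max_{i\in\mathcal R}\sup_y|\psi_{vi}(y)|\gamma(y)\prec n^{1/4}.\tag{6}
$$
For discrete responses, the second bound follows from the first because $\tau\gamma\le\omega_i\le C$. For normal responses, apply Lemma 2 in $y$ on cubes of side $n^{-\kappa}$. The required derivatives of $e_i(v,\theta_v)$ are bounded by $C_Nn^2$.

*Step 2: bias.* Put $\delta_i=\eta_i^0-\tilde\eta_i$. By Lemma 4 and (A.2), $\max_i|\delta_i|\prec\rho$ and $n^{-1}\sum\Delta_i^2\prec\rho^2$. By Lemma 1,
$$
\varphi_i^0=\varphi_{G_0}(\cdot\mid\tilde\eta_i,Z_i)+\delta_i^\top\dot\varphi_i^0+O(|\delta_i|^2\gamma),\qquad
|\varphi_i^0-\tilde\varphi_i|+|\dot\varphi_i^0-\dot\varphi_i|\le C(|\delta_i|+\Delta_i)\gamma.\tag{7}
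$$
Let $\theta_0=(\alpha_0,\pi(G_0)-\pi(\tilde G))$, where $\alpha_0$ gives the linear spline interpolating $f_0-\tilde f$. The interpolation error is $O(L_n^{-r})$, and $|\theta_0|\le C\sqrt{L_n}$. Therefore
$$
\varphi_i^0-\tilde\varphi_i=e_i(\beta_0-\tilde\beta,\theta_0)+R_i,\qquad |R_i|\le C(|\delta_i|^2+|\delta_i|\Delta_i+\rho^2)\gamma.
$$
By (5) and Cauchy–Schwarz, the conditional mean of $v^\top S_n(\beta_0)$ is at most
$$
C\Big(\frac1n\sum_{\mathcal R}\|R_i\|_{\omega_i}^2\Big)^{1/2}+\frac{C\sqrt{L_n}}{n}\prec\rho^2=n^{-1/2-\epsilon}
$$
in absolute value.

*Step 3: variance.* We have $\int\psi_{vi}^2\gamma\,dy\le\tau^{-1}\|e_i(v,\theta_v)\|_{\omega_i}^2$. By (7), the averaged second moments of $\psi_{vi}$ under $\varphi_i^0$ and under $\tilde\varphi_i$ differ by at most
$$
\frac{C}{n\tau}\sum_{\mathcal R}(|\delta_i|+\Delta_i)\|e_i(v,\theta_v)\|_{\omega_i}^2\prec n^{1/4}\rho=n^{-\epsilon/2}.
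$$
Here we used (6) and Cauchy–Schwarz. The same bound holds for the averaged squared means. So the conditional variance of $\sqrt n\,v^\top S_n(\beta_0)$ is $v^\top M_nv+o_p(1)$.

Since $\tilde\varphi_i\le\omega_i$, we have $M_n\preceq H_n$. In the other direction, take $(v',\theta)=(v,0)$ in (5), and use (2) and $\int\dot\varphi_i\,dy=0$. This gives $v^\top H_nv\le C(v^\top M_nv)^{1/2}$. With Lemma 5,
$$
c\le v^\top M_nv\le v^\top H_nv\le C.
$$

*Step 4: limit law and tails.* Lemma 1 gives $\varphi_i^0\le C\gamma^2$. So by (6),
$$
n^{-3/2}\sum_{\mathcal R}\int|\psi_{vi}|^3\varphi_i^0\,dy\prec n^{-1/4}.
$$
The conditional Lyapunov theorem and Steps 2 and 3 yield
$$
\sqrt n\,v^\top S_n(\beta_0)/(v^\top M_nv)^{1/2}\xrightarrow{\mathcal D}N(0,1).\tag{8}
$$

Now take $\kappa=\epsilon/(2m+8)$. By Lemma 1, $\max_i|y_i|\le n^\kappa$, and truncating $\psi_{vi}$ to $|y|\le n^\kappa$ changes its mean by $o(1/n)$. The truncated variables are bounded by $Cn^{1/4+\epsilon/2}$, and $\log(p\vee n)\le n^{1/2-\epsilon}$. Bernstein's inequality and a union bound therefore give, for any $p$ admissible vectors,
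$$
\max_k|v_k^\top S_n(\beta_0)|=O_p(\sqrt{\log(p\vee n)/n}).\tag{9}
$$

*Step 5: the roots.* Let $\beta^o$ vanish off $\mathcal S$, with $\beta^o_{\mathcal S}=\beta_{0\mathcal S}+H_{n\mathcal S}^{-1}S_{n\mathcal S}(\beta_0)$. Then $S_{n\mathcal S}(\beta^o)=0$.

For $k\in\mathcal S$, we have $\beta^o_k-\beta_{0k}=v_k^\top S_n(\beta_0)$, where $v_k$ is a bounded multiple of an admissible vector. For $k\notin\mathcal S$, we have $S_{nk}(\beta^o)=v_k^\top S_n(\beta_0)$, where $v_k$ is $\iota_k$ minus its $H_n$-projection on the coordinates in $\mathcal S$. This $v_k$ is also bounded, since $c|v_k|^2\le v_k^\top H_nv_k\le\iota_k^\top H_n\iota_k\le C$.

By (9), $\|\beta^o-\beta_0\|_\infty$ and $\sigma=\|S_n(\beta^o)\|_\infty$ are both $O_p(\sqrt{\log(p\vee n)/n})=o_p(\lambda)$. So $\beta^o$ is a root with support $\mathcal S$. By Steps 2 and 3, each coordinate has conditional mean squared error at most $C/n$. This gives the Euclidean rate.

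Let $\beta$ be any root with at most $\bar s$ nonzero entries, and put $v=\beta-\beta^o$. By Lemma 5,
$$
c|v|^2\le v^\top H_nv=\sum_kv_k\{S_{nk}(\beta^o)-S_{nk}(\beta)\}.
$$
Write $\beta_*=\min_{\mathcal S}|\beta_{0k}|$. A term with $k\in\mathcal S$ vanishes unless $|\beta_k|<a\lambda$. In that case $|v_k|\ge\beta_*/2$, so the term is at most $(2\lambda/\beta_*)v_k^2$. A term with $k\notin\mathcal S$ is at most $|v_k|\{\sigma-q_\lambda(|v_k|)\}$. This is nonpositive if $|v_k|\le\lambda$, and at most $(\sigma/\lambda)v_k^2$ otherwise. Hence $c|v|^2\le o_p(1)|v|^2$, and $v=0$.

Finally, apply (8) with $v$ proportional to $M_{n\mathcal S}^{-1/2}\xi_n$ and to $H_{n\mathcal S}^{-1}\xi_n$. ∎

### S.3. Proof of Theorem 3

Let $\mathbb H$ be the Hilbert space with squared norm $E\|\cdot\|_\gamma^2$. Let $\mathcal C\subset\mathbb H$ be the closed span of the kernels $k(\cdot\mid\eta^0+Zu)$. It contains $\varphi_G$ for $G\in\mathcal G$. It also contains $\mathbf 1^\top\nabla\varphi_G$, because the first column of $Z$ is $\mathbf 1$. For $v$ supported on $\mathcal S$, define
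$$
J_x(v)=\inf_{g\in L^2,\,w\in\mathcal C}E\|\dot\varphi^{0\top}\{Xv+g(t)\}+w\|^2_{\varphi^0+x\gamma}.
$$
We first prove that, uniformly over unit $v$,
$$
v^\top H_nv\ge J_{2\tau}(v)-o_p(1).\tag{10}
$$

*Step 1: bounding the mixture part.* Put $e=e(v,\theta_v)$. By Lemma 5,
$$
E(\|e\|_\omega^2\wedge\Lambda)\le v^\top H_nv+o_p(1)\le C.
$$
Let $g$ be the spline in $\theta_v$, and let $\Pi$ be the signed measure on the grid. Lemma 3(b) gives $g_*$ such that $g_1=g-g_*$ satisfies $\int(g_1^2\wedge\Lambda)\le C$. As $\|g\|_\infty\le Cn$, also $|g_*|\le Cn$.

Set $w=\varphi_\Pi+g_*\mathbf 1^\top\nabla\varphi_{\tilde G}$. Then
$$
e=\dot\varphi^\top\{Xv+g_1(t)\}+w(\cdot\mid\tilde\eta,Z),\qquad E\big(\|w(\cdot\mid\tilde\eta,Z)\|_\gamma^2\wedge\Lambda\big)\le C.
$$
The derivatives of $w$ of order $N$ are bounded by $C_Nn^2\gamma$.

Fix $(\zeta,z)$ as in (A.6), and let $\ell=n^{-\kappa}$ with $\kappa$ small. Let $Q$ be a cube of side $\ell$ whose concentric double lies in $\zeta+f_0([0,1])^m$. By (A.2), (A.6) and Lemma 4, the event $\{Z=z,|X\tilde\beta-\zeta|\le\ell/4\}$ has probability at least $c\ell^{C_0}$. On this event, $Q\subset X\tilde\beta+\tilde f([0,1])^m$. By (3),
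$$
\int_Q\big(\|w(\cdot\mid\eta,z)\|_\gamma^2\wedge\Lambda\big)\,d\eta\le C\ell^{-C_0}.
$$
For small $\kappa$ we have $\ell^{-C_0-m}=o(\Lambda)$. So $\|w\|_\gamma^2\le C\ell^{-C_0-m}$ on half of $Q$.

Apply Lemma 2 to the inner products of $w$ with unit vectors for $\|\cdot\|_\gamma$. The cubes $3Q$ cover the $\ell/2$-neighborhood of $\zeta+f_0([0,1])^m$, and $\kappa$ is arbitrarily small. Therefore
$$
\|w\|_\gamma+\|\nabla_\eta w\|_\gamma\prec1\quad\text{uniformly for }|\eta-\eta^0|\le n^{-1/4}.\tag{11}
$$

*Step 2: removing the truncation.* Let $g_2=g_11\{|g_1|\le\Lambda^{1/4}\}$ and $\omega^0=\varphi^0+2\tau\gamma$. Put
$$
e^0=\dot\varphi^{0\top}\{Xv+g_2(t)\}+w(\cdot\mid\eta^0,Z).
$$
Let $\mathcal E_j=\{|g_1(t_j)|\le\Lambda^{1/4}\}$ for $1\le j\le m$, and let
$$
\mathcal E_0=\{|Xv|\le\Lambda^{1/4},\ |\eta^0-\tilde\eta|\le n^{-1/4},\ \Delta\le n^{-1/8}\}.
$$
Then $P(\mathcal E_j^c)\le C\Lambda^{-1/2}$ for $j\ge1$, and $P(\mathcal E_0^c)\le n^{-1/4}$.

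On $\mathcal E=\bigcap_{j\ge0}\mathcal E_j$, relations (7) and (11) give
$$
\omega\le\omega^0,\qquad \|e\|_\omega^2\le\Lambda,\qquad \|e-e^0\|_{\omega^0}\prec n^{-1/8}\Lambda^{1/4}.
$$
Hence $E(1_{\mathcal E}\|e^0\|_{\omega^0}^2)\le E(\|e\|_\omega^2\wedge\Lambda)+o_p(1)$.

Off $\mathcal E$, use $\|e^0\|_{\omega^0}^2\prec1+|Xv|^2+|g_2(t)|^2$. The first two terms contribute at most $CP(\mathcal E^c)^{1/2}$. The term $g_2(t_k)^2$ vanishes on $\mathcal E_k^c$. By (A.3) and $\int g_2^2\le C$, it contributes at most $C\Lambda^{-1/2}$ on each other $\mathcal E_j^c$ with $j\ge1$. On $\mathcal E_0^c$ it contributes at most $\Lambda^{1/2}n^{-1/4}$. All these bounds are negative powers of $n$, so (10) follows.

*Step 3: parts (i) and (ii).* An influence function $\psi_n$ annihilates $\mathcal C$. By Cauchy–Schwarz,
$$
(\xi_n^\top v)^2\le\Big(E\psi_n^2+2\tau E\!\int\psi_n^2\gamma\,dy\Big)J_{2\tau}(v).
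$$
Combine this with (10) and $\Sigma_n\preceq H_{n\mathcal S}^{-1}$ to obtain (i).

Lemma 3(a) gives $\mathbb I_n\succeq cI$. For binomial responses $\gamma\le C\varphi^0$, so $J_{2\tau}(v)\ge(1+C\tau)^{-1}v^\top\mathbb I_nv$. This proves (ii).

*Step 4: part (iii).* Now $\mathbb I=\mathbb I_n$ and the quadratic forms $J_x$ do not depend on $n$. It suffices to show that $\lim_{x\downarrow0}J_x(v)\ge v^\top\mathbb Iv$.

Take near-minimizers whose mixture part is a finite combination of kernels. By Lemma 3(b), after moving a constant from $g$ into $w$, they are bounded in $L^2\times\mathbb H$. Let $(g,w)$ be a weak limit, so that $w\in\mathcal C$. Lower semicontinuity and monotone convergence give
$$
E\|\dot\varphi^{0\top}\{Xv+g(t)\}+w\|_{\varphi^0}^2\le\lim_{x\downarrow0}J_x(v).
$$
In particular $E\|w\|_{\varphi^0}^2<\infty$. It remains to approximate $w$ in this norm by functions $\varphi_{hG_0}$, with $h$ bounded and compactly supported.

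We use one consequence of completeness. Let $Y$ given $u$ be normal with mean $mu$ and variance $m$, or Poisson with mean $xe^u$. Then the functions $E\{h(u)\mid Y\}$ are dense in $L^2(Y)$. Indeed, a function orthogonal to all of them has conditional mean zero for almost every $u$ in an interval, and so vanishes.

For normal responses, each ratio $k(y\mid\eta^0+u\mathbf 1)/\varphi^0$ is a function of $Y=\mathbf 1^\top(y-\eta^0)$. The same is then true of the $L^1$ limit $w/\varphi^0$, and completeness finishes the proof.

For Poisson responses, put $Y=\mathbf 1^\top y$ and $x=\sum_j\exp(\eta_j^0)$. Let $x^*$ be the essential supremum of $x$, and let $P_x$ be the law of $Y$ given $x$. Each kernel is a multinomial probability, free of $u$, times a sequence $w_x(Y)$. These sequences satisfy
$$
w_{\vartheta x}=\mathcal T_\vartheta w_x,\qquad 0<\vartheta\le1,
$$
where $\mathcal T_\vartheta$ is binomial thinning. Thinning is an $\ell_1$ contraction, so the limit $w$ has the same structure on $(0,x^*)$, and at $x^*$ if that point is an atom.

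By Cauchy–Schwarz, $V(x)=\sum_jw_x(j)^2/P_x(j)$ is nondecreasing. Since $EV(x)<\infty$, it is finite below $x^*$. Log-concavity of $G_0$ and the composition formula for totally positive kernels [16] show that $P_{\vartheta x}(j)/P_x(j)$ is nonincreasing in $j$. This ratio is therefore at most $1/P_{x^*}(0)$, and
$$
\sum_jw_{\vartheta x}(j)^2/P_x(j)\le CV(\vartheta x).
$$
So the dilates $x\mapsto w_{\vartheta x}$ are bounded in norm. They converge pointwise to $w$ as $\vartheta\uparrow1$, and hence weakly.

Each dilate has finite norm at $x^*$, where completeness approximates it by some $\varphi_{hG_0}$. Thinning carries the approximation to every smaller $x$ without increasing the error. A closed subspace is weakly closed, so $w$ is approximable as well. ∎

### S.4. Proof of Theorem 4

(i) Let $G_n$ mix $G_0$ with mass $n^{-1/2}$ at $u_n=-\sqrt{\log n}\,\iota_j$. Then $G_n\in\mathcal G$ for large $n$.

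The ratio $k(y\mid\eta^0+Zu_n)/\varphi^0$ is bounded. This is clear for binomial responses. For Poisson responses and $j=1$, it follows from $\varphi^0(y)\ge c\prod_l\exp\{y_l(\eta_l^0-C)\}/y_l!$. The chi-square divergence per subject is thus $O(1/n)$, and the law of the sample under $G_n$ is contiguous to that under $G_0$. The two means differ by order $(\log n/n)^{1/2}$, which proves (i).

(ii) Put $F_\Pi(x)=\int(1+e^{-x-u})^{-1}d\Pi(u)$. Direct calculation gives
$$
\varphi_\Pi(1,0)=\frac{F_\Pi(\eta_1)-F_\Pi(\eta_2)}{1-\exp(\eta_2-\eta_1)},\qquad \varphi_\Pi(1,1)=F_\Pi(\eta_1)-\varphi_\Pi(1,0),
$$
and symmetrically for $(0,1)$. If $\Pi$ has total mass zero, all four cells are therefore bounded by a constant times the $C^1$ norm of $F_\Pi$ between $\eta_1$ and $\eta_2$. The same formulas, with $F_{G_0}'$ in place of $F_\Pi$, give $\mathbf 1^\top\nabla\varphi_{G_0}$.

The functions $F_\Pi$, for finitely supported $\Pi$ of mass zero, are dense in $C^1$ of any compact interval. Indeed, an annihilating functional is a compactly supported distribution whose convolution with the logistic density is zero. The Fourier transform of that density has no zeros, so the functional vanishes.

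The intervals $f_0([0,1])$ and $\beta_0+f_0([0,1])$ are disjoint. Given $A>0$, we can thus choose $\Pi$ with $F_\Pi$ within $1/A$ in $C^1$ of zero on the first interval and of $-F_{G_0}'$ on the second. Let
$$
G_n^\pm=G_0+An^{-1/2}\{\Pi^\pm-\Pi^\pm(\mathbb R)G_0\}.
$$
These laws belong to $\mathcal G$ for large $n$. The cell probabilities under $(\beta_0+An^{-1/2},G_n^+)$ and $(\beta_0,G_n^-)$ differ by
$$
An^{-1/2}\{X_1\mathbf 1^\top\nabla\varphi_{G_0}+\varphi_\Pi\}+O(1/n).
$$
For large $n$ this is at most $Cn^{-1/2}$ in absolute value, with $C$ independent of $A$. The chi-square divergence between the two samples is then bounded independently of $A$. By Le Cam's two-point bound, every estimator errs by at least $A/(2\sqrt n)$ under one of the two laws, with probability at least $c$. As $A$ is arbitrary, (ii) follows. ∎
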